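\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{\large\bf Minimax Estimation of the Variance Function}
\vspace{2pt}
\centerline{\large\bf for Functional Data with Two Semi-metrics}
\vspace{.5cm}

\begin{quotation}
\noindent{\it Abstract:}
This article determines the minimax rate for estimating a variance function at a point when the unknown mean and the variance are H\"older continuous in two unrelated semi-metrics. The bounds match up to constants for every sample size and for arbitrary small ball functions. They are attained by one estimator, which has no bandwidth. For covariates of fractal type there are three regimes. In the middle one the rate is a power of $n^3\log n$ and comes from products of two different differences of responses. Whenever the mean affects the rate, the rate is polynomially slower than the formula known from regression on the line. That formula becomes exact again, for any two semi-metrics, once the small ball condition for the variance is also imposed away from the point of interest.
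\end{quotation}

\section{Introduction}
Regression problems whose covariates are curves are now common. They are usually treated either by expanding the curves in a basis \cite{ramsay} or by smoothing with respect to a semi-metric \cite{fv}. In the second approach the semi-metric specifies which features of a curve matter, and small ball probabilities replace the dimension in the rates of convergence \cite{fv,mas}.

We observe $n$ independent copies $(X_i,Y_i)$ of a pair satisfying
\[
Y=m(X)+\sqrt{v(X)}\,\epsilon,\qquad E(\epsilon|X)=0,\quad E(\epsilon^2|X)=1,
\]
and wish to estimate $v(x)$ at a given $x$ without knowing $m$. Lian \cite{lian} pointed out that the features that drive the mean need not be those that drive the variance. He therefore took $m$ to be $\alpha$-H\"older for one semi-metric $d_m$, and $v$ to be $\beta$-H\"older for another, $d_v$. For independent data he bounded the error of a kernel average of squared residuals by a multiple of
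\begin{equation}\label{old}
h_m^{2\alpha}+\frac{\log n}{n\phi_m(h_m)}+h_v^\beta+\sqrt{\frac{\log n}{n\phi_v(h_v)}},
\end{equation}
where $h_m,h_v$ are bandwidths and $\phi_m,\phi_v$ are the two small ball functions. This leaves open how much the unknown mean really costs.

For Euclidean covariates that question has a long history. Residual-based estimators were studied in \cite{hall,fan}, and minimax rates on a grid were found in \cite{wang,cai}. Under random design one can do better with unusually close pairs of covariates \cite{robins}. Shen, Gao, Witten and Han \cite{shen} showed that the minimax rate on the line is
\begin{equation}\label{line}
\max\{n^{-\beta/(2\beta+1)},\ n^{-4\alpha\beta/(4\alpha\beta+2\alpha+\beta)}\}.
\end{equation}
For a constant variance in several dimensions the minimax exponent was recently identified in \cite{aronow}; see also \cite{dobriban}. These minimax results involve a single metric, and this matters. A squared difference $(Y_i-Y_j)^2$ estimates $v(X_i)+v(X_j)$, so the neighbor that removes the mean should also have the right variance. With two semi-metrics it need not, and we know of no minimax result for that case.

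In Section 2 we define an estimator and show that it is minimax for arbitrary $\phi_m$ and $\phi_v$. We then show that it automatically converges faster, again at the minimax rate, when the small ball condition for $d_v$ holds everywhere. Section 3 compares the rates and treats the semi-metrics used for chemometric data in \cite{lian}. The proofs are in the appendix.

Several ingredients are borrowed. Products of differences go back to Grubbs \cite{grubbs} and were used with the first two nearest neighbors in \cite{liit,ferrario}. Hyperbolic truncation of third order statistics appears in \cite{robins}, and weights that minimize a worst case bound are classical \cite{donoho}. Our lower bound uses three-point responses and a prior that couples the design with the mean, as does \cite{aronow}, and matching of Gaussian moments, as do \cite{wang,shen}.

\section{Minimax Functional Variance Estimation}
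Let $X$ have law $P$ on a space $\mathcal H$ with two measurable semi-metrics $d_m,d_v$. These satisfy the triangle inequality but may vanish between distinct points. Fix $\alpha,\beta\in(0,1]$ and define the semi-metrics
\[
\rho_m=\min(d_m^\alpha,1),\qquad \rho_v=\min(d_v^\beta,1).
\]
Write $m_i=m(X_i)$, $v_i=v(X_i)$ and $X_1^n=(X_1,\ldots,X_n)$. For indices with $i\ne j$ and $i\ne k$, where $j=k$ is allowed, set $T_{ijk}=(Y_i-Y_j)(Y_i-Y_k)$. Then
\begin{equation}\label{ET}
E(T_{ijk}|X_1^n)=v_i+1\{j=k\}v_j+(m_i-m_j)(m_i-m_k).
\end{equation}
For real weights $w=(w_{ijk})$, let
\begin{align*}
\nu_w&=\sum w_{ijk}\,(\delta_{X_i}+1\{j=k\}\delta_{X_j}),\\
B(w)&=\sum |w_{ijk}|\,\rho_m(X_i,X_j)\rho_m(X_i,X_k),\\
V(w)^2&=\sum_{l=1}^n\Big(\sum_{(i,j,k):\,l\in\{i,j,k\}}|w_{ijk}|\Big)^2,\\
Q(w)&=\|\nu_w-\delta_x\|_v+B(w)+V(w).
\end{align*}
Here $\|\nu\|_v$ is the supremum of $\int f\,d\nu$ over functions with $|f|\le1$ that are 1-Lipschitz for $\rho_v$. The function $Q$ is convex and coercive, and depends only on the distances among $x,X_1,\ldots,X_n$. Let $\hat w$ be its minimizer of least Euclidean norm. Our estimator is
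\[
\hat v(x)=\sum\hat w_{ijk}T_{ijk}.
\]

We assume, for a constant $M\ge5$, the regularity conditions
\begin{equation}\label{lip}
|m(u)-m(u')|\le M\rho_m(u,u'),\qquad |v(u)-v(u')|\le M\rho_v(u,u'),
\end{equation}
and the moment conditions
\begin{equation}\label{mom}
0\le v\le M,\qquad E(\epsilon^4|X)\le M.
\end{equation}
The law $P$ is unknown. We only assume that, for $P$-almost every $u$ and all $0<h<1$,
\begin{equation}\label{ball}
P(d_m(u,X)\le h)\ge\phi_m(h),\qquad P(d_v(x,X)\le h)\ge\phi_v(h).
\end{equation}
Here $\phi_m,\phi_v:(0,1)\to(0,1/8]$ are any nondecreasing right-continuous functions that tend to zero at zero. Let $\mathcal P$ be the class of models satisfying (\ref{lip})--(\ref{ball}).

Put $F(t)=\phi_m(t^{1/\alpha})$ and $G(t)=\phi_v(t^{1/\beta})$ for $0<t<1$, and $F(t)=G(t)=1$ for $t\ge1$. Let $R_1,R_2$ be independent with distribution function $\min(1,nF)$, and let $H_n(r)=P(R_1R_2\le r)$. The rate is determined by the three quantities
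\[
N_1(r)=nG(r),\qquad N_2(r)=n^2G(r)^2F(\sqrt r),\qquad N_3(r)=nG(r)H_n(r)
\]
through
\[
N(r)=\min\{N_1(r),\,N_2(r)+N_3(r)\},\qquad r_n=\min\{r>0:\ r^2N(r)\ge1\}.
\]
Note that $n^{-1/2}\le r_n\le1$.

For the lower bound, call $d_m$ and $d_v$ \emph{unrelated} if $\mathcal H$ contains a measurably embedded copy of $\ell^2\times\mathbb R$, with $x=(0,0)$, on which $d_m$ and $d_v$ are the distances between the first and the second components. An example is the $L_2$ distance between the derivatives of two curves together with the distance between their initial values.

\begin{theorem}\label{thm1}
There are a constant $C$ depending only on $M$ and an absolute constant $c>0$ such that the following hold for all $n$, $\alpha$, $\beta$, $\phi_m$ and $\phi_v$.

(a) For any two semi-metrics, $\ \sup_{\mathcal P}E(\hat v(x)-v(x))^2\le Cr_n^2$.

(b) If the semi-metrics are unrelated, every estimator $\tilde v$ satisfies
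\[
\sup_{\mathcal P}P(|\tilde v-v(x)|\ge cr_n)\ge1/3 .
\]
\end{theorem}

\begin{remark}\rm
Up to constants, $N_1$ counts the observations whose variance is known to be within $O(r)$ of $v(x)$. If $m$ were known, all of them could be used. Otherwise such an observation is usable when another one lies within $\rho_m$-distance $\sqrt r$, which is counted by $N_2$. It is also usable when it has two neighbors, of any variance, whose distances from it have product at most $r$, which is counted by $N_3$. Part (b) says that in the worst case nothing else helps.
\end{remark}

Now let $X$ have fractal orders $p_m$ and $p_v$, that is, $\phi_m(h)=c_*h^{p_m}$ and $\phi_v(h)=c_*h^{p_v}$ with $0<c_*\le1/8$. Set
\[
a=p_m/\alpha,\qquad b=p_v/\beta .
\]

\begin{corollary}\label{cor1}
In the fractal case,
\[
r_n\asymp\begin{cases}
n^{-1/(2+b)}, & a\le4+2b,\\
(n^3\log n)^{-1/(2+a+b)}, & 4+2b<a\le4+8b,\\
n^{-4/(4+a+4b)}, & a>4+8b.
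\end{cases}
\]
For large $n$ the lower bound remains true, with $c$ depending on $a$, when $\epsilon$ is known to be standard normal and independent of $X$.
\end{corollary}

\begin{remark}\rm
The first line is the rate for a known mean. So the mean has no effect exactly when $a\le4+2b$. The bound (\ref{old}) gives this, up to a logarithm, only for $a\le2+2b$, and it misses the minimax rate by a power of $n$ for every larger $a$. The logarithm in the second line is a gain. It arises because the two neighbors may lie at any of about $\log n$ pairs of scales.
\end{remark}

Condition (\ref{ball}) concerns $d_v$-balls around $x$ only. With a known mean, balls around other points are irrelevant. With an unknown mean they are not.

\begin{theorem}\label{thm2}
In the fractal case, fix $\gamma\in[b,b+2)$ and restrict $\mathcal P$ to models for which
\begin{equation}\label{unif}
P(\rho_v(u,X)\le t)\ge c_*t^\gamma\quad\mbox{for $P$-almost every $u$ and all $0<t<1$.}
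\end{equation}
Then both parts of Theorem \ref{thm1} hold for large $n$, for the same estimator $\hat v$, with $r_n$ replaced by
\[
\max\{n^{-1/(2+b)},\ n^{-4/(4+a+2b)}\}.
\]
The constants may also depend on $a,b,\gamma,c_*$.
\end{theorem}

\begin{remark}\rm
For $p_m=p_v=1$ this is (\ref{line}), now obtained with no relation between the semi-metrics. It is polynomially faster than the rate of Corollary \ref{cor1} whenever $a>4+2b$. The weights that achieve it subtract the variances of the neighbors, estimated from other close pairs, and then correct this correction about $\log n$ times.

Some upper limit on $\gamma$ is necessary. If $\mathcal H=\ell^2\times\ell^2$ with the two coordinate semi-metrics, $a>4+2b$ and $\gamma\ge a/2$, then the rate of Corollary \ref{cor1} is still minimax under (\ref{unif}). This is shown at the end of the appendix.
\end{remark}

\section{Examples}
\subsection{Comparison of Rates}
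Table \ref{tab} gives the exponent of $1/n$, without logarithms, when $\alpha=\beta=1$ and the variance depends on a single feature of the curve, so that $p_v=1$.

\begin{table}[h]
\caption{Exponents of the rates of convergence.}\label{tab}
\centering
\begin{tabular}{lccc}\hline
 & $p_m=5$ & $p_m=10$ & $p_m=20$\\ \hline
residual-based bound (\ref{old}) & $2/7$ & $1/6$ & $1/11$\\
minimax over $\mathcal P$ & $1/3$ & $3/13$ & $1/7$\\
minimax under (\ref{unif}), $1\le\gamma<3$ & $1/3$ & $1/4$ & $2/13$\\ \hline
\end{tabular}
\end{table}

For small balls of exponential type, $F(t)=e^{-t^{-a}}/8$ and $G(t)=e^{-t^{-b}}/8$, we have
\[
r_n\asymp\max\{(\log n)^{-1/b},(\log n)^{-2/a}\}.
\]
Indeed, if $r$ is a large multiple of the right side, then $H_n(r)=1$ and $N(r)\ge\sqrt n/8$ for large $n$. If $r$ is a small multiple, then $G(r)$ or $F(\sqrt r)$ is at most $n^{-3}$, and $H_n(r)\le2nF(\sqrt r)$ gives $N(r)\le3/n$. In this case Theorem \ref{thm1} shows that (\ref{old}) has the optimal order.

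\subsection{The Semi-metrics for Chemometric Data}
For absorbance spectra, \cite{lian} takes $d_m$ and $d_v$ to be the $L_2[0,1]$ distances between second and between first derivatives. Our lower bounds also hold for this pair. Map $(y,z)\in\ell^2\times\mathbb R$ to the curve $x+\Psi$, where $\Psi(0)=0$ and
\[
\Psi'(t)=z+\sum_{k\ge1}y_k\frac{\sqrt2\cos(\pi(k+k_0)t)}{\pi(k+k_0)}
\]
for a large integer $k_0$. Then $d_m=\|y-y'\|$ and $|z-z'|\le d_v\le|z-z'|+\|y-y'\|/k_0$.

The models constructed in the appendix have $\|y\|\le2$. Their small ball condition at $x$ is supplied by points with $z=0$ and by an atom $x^*$, which has $y=0$ and mass at least $1/4$. So all the conditions survive, except the one at $x$ for radii below $2/k_0$. It is restored by moving mass $\phi_v(2/k_0)$ from $x^*$ to $x$. This changes the law of the sample by at most $n\phi_v(2/k_0)$ in total variation. Letting $k_0\to\infty$ gives Theorem \ref{thm1}(b) and the lower bound of Corollary \ref{cor1}.

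\section{Conclusion}
We have found the cost of an unknown mean when the mean and the variance are smooth in different semi-metrics. It is governed by counts of single observations, pairs and triples, and it depends on the design away from the point of estimation. The results assume independent observations and known exponents $\alpha,\beta\le1$. We have not determined the rate under (\ref{unif}) for $b+2\le\gamma<a/2$.

\section*{Appendix}
The constants $c,C$ may change from line to line. Given $r$, let $A=\{u:\rho_v(x,u)\le r\}$. In the proofs of the upper bounds we attach to each $X_i$ an independent uniform variable, which the semi-metrics ignore. This makes $P$ atomless and does not change $\min_wQ(w)$.

\begin{lemma}\label{lem1}
Under (\ref{lip}) and (\ref{mom}), $E[(\hat v(x)-v(x))^2|X_1^n]\le C\min_wQ(w)^2$.
\end{lemma}
\textbf{Proof:} By (\ref{ET}) the conditional bias is at most $M\|\nu_{\hat w}-\delta_x\|_v+M^2B(\hat w)$. Since $|m_i-m_j|\le M$, we have $E(T_{ijk}^2|X_1^n)\le C$. Statistics with no common index are conditionally independent, so the conditional variance is at most $CV(\hat w)^2$. $\Box$

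\medskip
It is therefore enough to exhibit weights with small $Q$, and these may depend on $P$. Note that $Q(0)=1$.

\begin{lemma}\label{lem2}
Let $\rho$ be a semi-metric with $P(\rho(u,X)\le t)\ge q>0$ for almost every $u$. Up to a null set, the space has a finite partition into sets of diameter at most $4t$ and mass in $[q,2q)$.
\end{lemma}
\textbf{Proof:} Discard the exceptional $u$ and take a maximal set of points at mutual distances greater than $2t$. It is finite because the balls of radius $t$ around these points are disjoint. Each Voronoi cell contains such a ball and has diameter at most $4t$. Since $P$ is atomless, the cell can be cut into pieces of the required mass. $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}(a):}
Since $r_n\ge n^{-1/2}$ and $Q(0)=1$, we may assume $n\ge12$. Let $r=r_n$. Call a pair $\{i,j\}$ useful if $X_i,X_j\in A$ and $\rho_m(X_i,X_j)^2\le16r$. Call three distinct indices useful if, in some order $(i,j,k)$, we have $X_i\in A$ and $\rho_m(X_i,X_j)\rho_m(X_i,X_k)\le16r$. Let $S$ be the largest number of disjoint useful sets. If $S\ge1$, choose such a family and put $w_{ijj}=1/(2S)$ for each pair and $w_{ijk}=1/S$ for each triple, using one ordering of each. Then $\nu_w$ is a probability measure on $A$, and
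\begin{equation}\label{QS}
Q(w)\le17r+\sqrt{3/S}.
\end{equation}

\emph{Pairs.} Lemma \ref{lem2} gives at most $1/F(\sqrt r)$ cells of $\rho_m$-diameter at most $4\sqrt r$. Intersect them with a subset of $A$ of mass $G(r)$, and cut the intersections into at most $1/F(\sqrt r)+N_1$ pieces with masses $p_l\le1/n$. Each piece that contains exactly two observations gives a useful pair. By the Cauchy--Schwarz inequality,
\[
ES\ge e^{-1}\binom n2\sum_lp_l^2\ge\frac{cN_1^2}{1/F(\sqrt r)+N_1}\ge c\min(N_1,N_2).
\]

\emph{Triples.} For $l\ge0$ let $q_l=2^{-l-1}/n$ and $t_l=\min\{t:F(t)\ge q_l\}$. Let $\Pi_l$ be the partition given by Lemma \ref{lem2} for $(\rho_m,t_l,q_l)$. Call two points adjacent if they share a cell of some $\Pi_l$, and let $\lambda(u,u')$ be the largest such $l$. The points adjacent to a given $u$ have mass at most $2/n$, and $\lambda(u,X)<\infty$ almost surely.

Let $\Lambda_1,\Lambda_2$ be independent with $P(\Lambda_i\ge l)=2^{-l}$. The quantile coupling gives $R_i\ge t_{\Lambda_i}$, so $P(t_{\Lambda_1}t_{\Lambda_2}\le r)\ge H_n(r)$. Also $P(\lambda(u,X)\ge l)\ge P(\Lambda_1\ge l)/(2n)$, and the indicator of $t_lt_{l'}\le r$ is nondecreasing in both $l$ and $l'$. Hence, with probability at least $G(r)H_n(r)/(4n^2)$, the point $X_1$ lies in $A$, is adjacent to $X_2$ and $X_3$, and
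\[
t_{\lambda(X_1,X_2)}\,t_{\lambda(X_1,X_3)}\le r.
\]
Such a triple is useful. Given the triple, no other observation is adjacent to any of its points with probability at least $(1-6/n)^{n-3}\ge e^{-12}$. It is then a connected component of the adjacency graph, and distinct components are disjoint. Thus $ES\ge cN_3$.

Together the two bounds give $ES\ge cN(r)\ge c/r^2$. Deleting one observation lowers $S$ by at most one, and it does so for at most $3S$ observations. The Efron--Stein inequality therefore gives $\Var(S)\le3ES$, so $P(S<ES/2)\le12/ES$. Use $w=0$ on this event and (\ref{QS}) off it. Then $E\min Q^2\le Cr^2$, and Lemma \ref{lem1} applies. $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}(b):}
Put $r=r_n/2$, so that $r^2N(r)<1$. Let $h=r^{1/\beta}$, $x^*=(0,-h)$ and $g=\eta r$, where $\eta$ is a small constant. For $s=\pm1$ we construct a prior on models with $v(x)=1-sg$ that gives $\mathcal P$ probability at least $0.96$. We show that the two resulting laws of the sample have squared Hellinger distance
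\begin{equation}\label{goal}
\Hel^2\le C\eta^2 .
\end{equation}
For small $\eta$ their total variation distance is then at most $1/4$. Any estimator errs by at least $g$ with probability at least $3/8$ under one of them, and $3/8-0.04>1/3$.

We define $m$ and $v$ only where they are needed. They extend to $\mathcal H$ with the same Lipschitz constants and bounds by McShane's formula and truncation. A response with mean $m$ and variance $v$ takes the values $-2,0,2$ with probabilities
\[
\pi(\pm2;m,v)=\frac{m^2+v}8\pm\frac m4,\qquad \pi(0;m,v)=1-\frac{m^2+v}4 .
\]
For $|m|\le0.1$ and $|v-1|\le0.1$ these are at least $1/12$, their first and second derivatives are bounded by one, and $E\epsilon^4\le\max\epsilon^2\le5$.

Suppose first that $N_2+N_3\ge10^{-6}N_1$ at $r$. Then $r^2N_1\le10^6$. Put mass $G(r)$ at $x$ and the rest at $x^*$, with $m=0$, $v(x)=1-sg$ and $v(x^*)=1$. Both models lie in $\mathcal P$, and $\Hel^2\le CN_1g^2$ gives (\ref{goal}).

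From now on $N_2+N_3<10^{-6}N_1$. Since $H_n(r)\ge\min(1,nF(\sqrt r))^2$, we get
\begin{equation}\label{case2}
r^2(N_2+N_3)<1,\qquad nF(\sqrt r)<10^{-3}.
\end{equation}
Let $L\ge0$ be the largest integer with $nF(2^L\sqrt r)<1$. Then $2^L\sqrt r<1$, and $R_i\le2^{L+1}\sqrt r$ almost surely.

\emph{Step 1: the geometry.} Let $\mu$ be the fair coin measure on $\Omega=\{0,1\}^{\mathbb N}$. For $k\ge0$ let $t_k=\min\{t:8F(t)\ge2^{-k}\}$, and put $\rho(\omega,\omega')=t_k$ when the longest common prefix has length $k$. This is an ultrametric. The closed balls of radius $t$ partition $\Omega$ into sets of equal mass $\mu_t$, and
\begin{equation}\label{mut}
4F(t)\le\mu_t\le8F(t),\qquad 0<t<1 .
\end{equation}
With orthonormal vectors of $\ell^2$ indexed by finite binary words, let
\[
\iota(\omega)=e_\emptyset+\sum_{k\ge0}\big\{(t_k^{2/\alpha}-t_{k+1}^{2/\alpha})/2\big\}^{1/2}e_{\omega_1\cdots\omega_{k+1}} .
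\]
Then $\|\iota(\omega)-\iota(\omega')\|^\alpha=\rho(\omega,\omega')$ and $1\le\|\iota(\omega)\|\le2$.

Call the balls of radius $2^L\sqrt r$ \emph{blocks} and those of radius $\sqrt r$ \emph{cells}. Number the cells $J=1,\ldots,K$. By (\ref{case2}) and (\ref{mut}), $K\ge125$. Choose a center $c_J$ in each cell. For $0\le l\le L$, \emph{shell} $l$ of $J$ is the set
\[
2^{-l-1}\sqrt r<\rho(\omega,c_J)\le2^{-l}\sqrt r ,
\]
and the rest of the cell is its \emph{core}.

\emph{Step 2: the priors.} Give the cells independent fair signs $\tau_J$. Independently, attach a variable $\zeta_J$ to each cell and, for each $0\le l\le L$, a variable to each ball of radius $2^l\sqrt r$. Write $\xi_l(\omega)$ for the level $l$ variable of the ball containing $\omega$. The $\zeta$'s and $\xi$'s are independent, bounded by a constant $\kappa$, and have the first four moments of $N(0,1)$. For instance, they may equal $\pm\sqrt3$ with probability $1/6$ each and $0$ otherwise.

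The mean depends only on the first component. It is zero at $0$, and at $\iota(\omega)$ with $\omega\in J$ it is
\begin{equation}\label{mean}
\sqrt g\,\Big[\sum_{l=0}^L2^l\xi_l(\omega)+\sqrt{1+\tau_J}\,\zeta_J-\tau_J\sum_{l=0}^L2^{-l}\xi_l(\omega)1\{\omega\in\mbox{shell }l\}\Big].
\end{equation}
The variance depends only on the second component. It equals $1$ at $-h$, equals $1-sg$ at $0$, and equals $1+\tau_Jg$ at $Jh$. The covariate is drawn as follows.
\begin{itemize}
\item With probability $1/4$ it is an \emph{auxiliary point}. Draw a position $\omega\sim\mu$ and set $X=(\iota(\omega),Jh)$, where $J$ is the cell of $\omega$.
\item With probability $4G(r)\le1/2$ it is a \emph{candidate}, with position $c_J$ for a uniformly chosen $J$. If $\tau_J=s$ it is kept, and $X=(\iota(c_J),0)$. Otherwise $X=x^*$.
\item With the remaining probability, which is at least $1/4$, $X=x^*$.
\end{itemize}
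The second term in (\ref{mean}) hides $s$ from a single kept candidate, but makes its covariance with a neighbor depend on $s$. The third term cancels this dependence through its correlation with the first.

\emph{Step 3: membership in $\mathcal P$.} Let $\rho=\rho(\omega,\omega')$. In the first term of (\ref{mean}), only levels with $2^l\sqrt r<\rho$ differ between $\omega$ and $\omega'$, so it changes by at most $4\kappa\sqrt\eta\,\rho$. The second term changes only if $\rho>\sqrt r$, and then by at most $3\kappa\sqrt\eta\,\rho$. The third changes by at most $2\kappa\sqrt\eta\,\rho$ between cells, and is constant on each shell and on the core. If $\omega$ is in shell $l$ and $\omega'$ is in a deeper shell or the core of the same cell, then $\rho>2^{-l-1}\sqrt r$ and it changes by at most $4\kappa\sqrt\eta\,\rho$. Moreover, $\kappa$ times the sum of the absolute coefficients in (\ref{mean}) is at most $5\kappa\sqrt\eta$.

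Take $\sqrt\eta\le1/(50\kappa)$. Then $|m|\le0.1$ and $m$ satisfies (\ref{lip}). So does $v$, because distinct second components are at $\rho_v$-distance at least $r$.

The first half of (\ref{ball}) follows from (\ref{mut}) and the mass of $x^*$. That atom also gives the second half for radii at least $h$. For smaller radii it is enough that $\tau_J=s$ for at least a quarter of the cells. By Chebyshev's inequality this fails with probability at most $4/K<0.04$.

\emph{Step 4: comparison.} Call a cell \emph{marked} if it contains a candidate. Let $\mathcal G$ record the kind and position of every draw, the signs $\tau_J$ of the unmarked cells, and the products $s\tau_J$ of the marked cells. The law of $\mathcal G$ does not depend on $s$. Give every candidate, kept or not, a response with mean (\ref{mean}) at $c_J$ and variance $1-\tau_Jg$. The actual sample can be generated from $\mathcal G$ and the responses of the candidates and auxiliary points without knowing $s$. So it suffices to prove (\ref{goal}) for these data. Given $\mathcal G$, the blocks are independent, and changing $s$ reverses $\tau_J$ in all marked cells.

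A \emph{witness} is one of the following sets of draws:
\begin{itemize}
\item[(i)] two candidates in one cell;
\item[(ii)] a candidate and an auxiliary point in the core of its cell;
\item[(iii)] a candidate, an auxiliary point in shell $l$ of its cell $J$, and a third point of either kind within distance $2^l\sqrt r$ of $c_J$.
\end{itemize}
By Lemma \ref{lem3} below, a block with $k$ points contributes nothing to the conditional squared Hellinger distance if it has no witness, and at most $C_0^kg^2$ otherwise. Given a witness, the other draws fall in its block independently, each with probability at most $8/n$. The conditional mean of $C_0^k$ is thus at most $C_0^3e^{8C_0}$. Hence
\begin{equation}\label{wit}
\Hel^2\le Cg^2\,E(\mbox{number of witnesses}).
\end{equation}

The expected number of type (i) is at most $(4N_1)^2\,8F(\sqrt r)=128N_2$. Since $R_2\le2^{L+1}\sqrt r$, we have
\[
nF(2^{-L-1}\sqrt r)=P(R_1\le2^{-L-1}\sqrt r)\le H_n(r),
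\]
so the expected number of type (ii) is at most $32N_3$.

For type (iii), let $\sigma$ be $n$ times the law of $\rho(\omega,c_J)$ under $\mu$, restricted to $[0,2^L\sqrt r]$. By (\ref{mut}), $\sigma[0,t]\le8P(R_1\le t)$ for all $t$. The expected number is at most
\[
4N_1n^2\sum_{l=0}^L\mu(\mbox{shell }l)\,\mu_{2^l\sqrt r}\le4N_1(\sigma\otimes\sigma)\{(t,t'):tt'\le r\}\le256N_3,
\]
where the last step applies the bound on $\sigma$ in each variable in turn. Now (\ref{goal}) follows from (\ref{case2}) and (\ref{wit}). $\Box$

\begin{lemma}\label{lem3}
Given $\mathcal G$, let $p_s$ be the law of the responses in a block with $k$ points. If the block has no witness, then $p_{+1}=p_{-1}$. In all cases $\Hel^2(p_{+1},p_{-1})\le C_0^kg^2$ for an absolute constant $C_0\ge1$.
\end{lemma}
\textbf{Proof:} Suppose there is no witness. Each marked cell $J$ then contains one candidate $i$ and at most one other point $j$. If $j$ exists, it lies in some shell $l$, and the ball of radius $2^l\sqrt r$ around $c_J$ contains no third point. So $\zeta=\zeta_J$ and, when $j$ exists, $\xi=\xi_l(c_J)$ affect only the responses in $J$. Condition on all the $\zeta$'s and $\xi$'s other than these variables of the marked cells. The cells become independent, and the unmarked ones do not involve $s$. With $\tau=\tau_J$ and a number $u$ free of $s$,
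\begin{align*}
Y_i&=u+\sqrt g\,\big(2^l\xi+\sqrt{1+\tau}\,\zeta\big)+\sqrt{1-\tau g}\,\epsilon_i,\\
Y_j&=u+\sqrt g\,\big((2^l-\tau2^{-l})\xi+\sqrt{1+\tau}\,\zeta\big)+\sqrt{1+\tau g}\,\epsilon_j .
\end{align*}
Both means equal $u$, and
\begin{gather*}
\Var(Y_i)=1+g(4^l+1),\qquad \Var(Y_j)=1+g(4^l+4^{-l}+1),\\
\mathrm{Cov}(Y_i,Y_j)=g(4^l+1).
\end{gather*}
None of these involves $\tau$.

The moments $EY_i^pY_j^q$ with $p,q\le2$ are expectations of polynomials of degree at most four in $(\xi,\zeta)$. They are unchanged if $\xi,\zeta,\epsilon_i,\epsilon_j$ are replaced by independent standard normal variables. Hence they are the moments of a normal vector with the above mean and covariance, and are free of $\tau$. They determine a law on $\{-2,0,2\}^2$. If $j$ does not exist, the first two moments of $Y_i$ are free of $\tau$ in the same way. This proves the first claim.

For the second, write $m_i=\sum_\nu a_{i\nu}\chi_\nu$, where $\chi_\nu$ runs over the $\zeta$'s and $\xi$'s. Then $p_s(y)=E\Phi$ with $\Phi=\prod_i\pi(y_i;m_i,v_i)$. Interpolate the $a_{i\nu}$ and the $v_i$ linearly between the two hypotheses. The means stay in $[-0.1,0.1]$, even if one $\chi_\nu$ is set to zero. Since $E\chi_\nu=0$ and $E\chi_\nu^2=1$,
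\[
\Big|\frac{\partial E\Phi}{\partial a_{i\nu}}\Big|=\Big|E\chi_\nu\Big(\frac{\partial\Phi}{\partial m_i}-\frac{\partial\Phi}{\partial m_i}\Big|_{\chi_\nu=0}\Big)\Big|\le k\max_j|a_{j\nu}| .
\]
For each $i$, at most two coefficients change. The coefficient of $\zeta_J$ changes by $\sqrt{2g}$, and all coefficients of that variable are at most $\sqrt{2g}$. The coefficient of one level $l$ variable changes by $2^{1-l}\sqrt g$, and all coefficients of that variable are at most $2^{l+1}\sqrt g$. Also $v_i$ changes by at most $2g$. Thus $|p_{+1}(y)-p_{-1}(y)|\le8k^2g$. There are $3^k$ values of $y$, each with $p_s(y)\ge12^{-k}$, so $\Hel^2\le64k^4\,36^kg^2$. $\Box$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor1}:}
For $c_*n\ge1$ the variables $c_*nR_i^a$ are uniform on $[0,1]$. Hence
\[
H_n(r)=z(1-\log z),\qquad z=\min(1,c_*^2n^2r^a).
\]
Let $r_{n,k}$ solve $r^2N_k(r)=1$, so that $r_n\asymp\max\{r_{n,1},\min(r_{n,2},r_{n,3})\}$. We have $r_{n,1}\asymp n^{-1/(2+b)}$ and $r_{n,2}\asymp n^{-4/(4+a+4b)}$. If $a\le4+2b$, then $z$ is bounded below at $r_{n,1}$, so $r_{n,3}\asymp r_{n,1}$. If $a>4+2b$, then $z$ is polynomially small at $(n^3\log n)^{-1/(2+a+b)}$, which is therefore the order of $r_{n,3}$. In that case $r_{n,2}$ and $r_{n,3}$ both dominate $r_{n,1}$, and $r_{n,3}$ is eventually the smaller exactly when $a\le4+8b$.

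Now let the errors be normal. The two-point argument is unchanged. In the main construction, let the $\chi_\nu$ have a bounded law that matches the moments of $N(0,1)$ of all orders below an integer $q>\max(a,4)$. Gaussian quadrature provides one. Steps 1--3 apply with the corresponding $\kappa$.

In Step 4, replace the $\chi_\nu$ one at a time by standard normal variables. Given the others, the responses are normal with covariance at least $0.9I$ and are shifted by $a_\nu\chi_\nu$, where $a_\nu=(a_{i\nu})_i$. The $q$th derivative of their density with respect to $\chi_\nu$ has $L_1$ norm at most $C_q\|a_\nu\|^q$. By Taylor's formula, one replacement costs at most $C_q\|a_\nu\|^q$ in total variation. A block with $k$ points involves at most $k(L+2)$ variables, each with
\[
\|a_\nu\|\le\sqrt k\,2^{L+1}\sqrt g\le C\sqrt k\,n^{-1/a}.
\]
Since $L=O(\log n)$ and $E\sum_{\rm blocks}k^{q/2+1}=O(n)$, the expected total cost is $O(n^{1-q/a}\log n)=o(1)$.

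After the replacement each $p_s$ is a centered normal law. The covariance computation in Lemma \ref{lem3} gives $p_{+1}=p_{-1}$ when there is no witness. In general, the coefficient bounds in that lemma show that the two covariance matrices differ by at most $14g$ in each entry. Both are at least $0.9I$, so the Kullback--Leibler divergence, and hence $\Hel^2$, is at most $Ck^2g^2$. Thus (\ref{wit}) holds again. $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}:}
If $a\le4+2b$, the upper bound follows from Corollary \ref{cor1}. The lower bound follows from the two-point models above with $r=n^{-1/(2+b)}$, which satisfy (\ref{unif}). So let $a>4+2b$ and $r=n^{-4/(4+a+2b)}$. Then $n^2r^{2+b+a/2}=1$ and $nr^{a/2}\le1$.

\emph{Construction of the weights.} For $1\le p\le p_n=\lceil2\log n\rceil$, take disjoint subsamples of sizes $n_p=\lfloor n/(2p^2)\rfloor$. Put $t_p=r/p^2$ and $q_p=F(\sqrt{t_p})\le1/n$. Lemma \ref{lem2} gives two partitions. The cells of $\mathcal I_p$ have $\rho_m$-diameter at most $4\sqrt{t_p}$ and mass in $[q_p,2q_p)$. The cells of $\mathcal D_p$ have $\rho_v$-diameter at most $4t_p$ and mass at least $c_*t_p^\gamma$. We have
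\begin{equation}\label{theta}
n_p^2q_p\asymp r^{-2-b}p^{-4-a},\qquad \theta:=\max_{p\le p_n}\frac1{n_p^2q_pt_p^\gamma}=O(n^{-c}),
\end{equation}
where the second relation uses $\gamma<b+2$. Let $k_p(u,u')=1/P(I)$ if $u,u'$ lie in the same $I\in\mathcal I_p$, and $0$ otherwise. This is the kernel of an orthogonal projection $\Gamma_p$ of $L_2(P)$.

Start with $f_1=1_A/P(A)$. Given $f_p$, let $\bar f_p$ be its average over each cell of $\mathcal D_p$. For $i\ne j$ in subsample $p$, set
\[
w_{ijj}=\frac{\bar f_p(X_i)k_p(X_i,X_j)}{2n_p(n_p-1)} .
\]
Let $\nu_p=\sum w_{ijj}(\delta_{X_i}+\delta_{X_j})$ and $W_p=\sum|w_{ijj}|$, with sums over this subsample, and define
\[
f_{p+1}=\bar f_p-\sum_{D\in\mathcal D_p}\frac{\nu_p(D)}{P(D)}1_D .
\]
All other weights are zero. Thus $\int vf_{p+1}\,dP$ is the part of the target left over after $p$ stages. The function $f_p$ depends only on earlier subsamples, and we condition on those when studying stage $p$.

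\emph{Control of the remainder.} If $\psi(u,u')$ vanishes whenever $k_p(u,u')$ does, then
\begin{equation}\label{U}
\Var\Big(\frac1{n_p(n_p-1)}\sum_{i\ne j}\psi(X_i,X_j)\Big)\le\frac{C\,E\psi(X_1,X_2)^2}{n_p^2}.
\end{equation}
This follows from Hoeffding's variance formula, since by the Cauchy--Schwarz inequality the conditional mean of $\psi$ given either argument has second moment at most $2q_pE\psi^2$.

The quantity $\nu_p(D)$ is such a statistic, with kernel
\[
\psi_D(u,u')=\bar f_p(u)k_p(u,u')\{1_D(u)+1_D(u')\}/2,
\]
and $\sum_DE\psi_D^2\le\|f_p\|_2^2/q_p$. The mean of $f_{p+1}$ is the average of $(\bar f_p-\Gamma_p\bar f_p)/2$ over the cells of $\mathcal D_p$, whose norm is at most $\|f_p\|_2/2$. So $E\|f_{p+1}\|_2^2\le(1/4+C\theta)E\|f_p\|_2^2$, and for large $n$,
\begin{equation}\label{L2}
E\|f_p\|_2^2\le C\,3^{-p}r^{-b}.
\end{equation}

Next let $Z_D$ be the statistic with kernel $1_D(u)k_p(u,u')/P(D)$. It has mean one and, by (\ref{U}), variance at most $C\theta$. With $b_D=\int_D|\bar f_p|\,dP$ we have $W_p=\sum_Db_DZ_D/2$. The masses that $\nu_p$ places at first indices contribute $\bar f_pZ_D/2$ to $\nu_p(D)/P(D)$, and those at second indices have total variation at most $W_p$. Therefore
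\[
\max(\|f_{p+1}\|_1,W_p)\le\sum_Db_D\big(|1-Z_D/2|+Z_D/2\big)\le\sum_Db_D(1+|Z_D-1|).
\]
By Minkowski's inequality, the conditional second moment of the right side is at most $(1+C\sqrt\theta)^2\|f_p\|_1^2$. Since $p_n\sqrt\theta\to0$, at every stage
\begin{equation}\label{L1}
E\|f_{p+1}\|_1^2\le C,\qquad EW_p^2\le C .
\end{equation}

\emph{The three terms of $Q$.} The signed measure $(f_p-f_{p+1})P-\nu_p$ gives mass zero to each cell of $\mathcal D_p$. Its $\|\cdot\|_v$ norm is thus at most $4t_p$ times its total variation. Telescoping gives
\[
\|\nu_w-\delta_x\|_v\le r+\sum_p4t_p\big(\|f_p\|_1+\|f_{p+1}\|_1+2W_p\big)+\|f_{p_n+1}\|_2 .
\]
Also $B(w)\le16\sum_pt_pW_p$. By (\ref{L2}), (\ref{L1}) and $3^{-p_n}\le n^{-2}\le r^{2+b}$, both quantities have second moment $O(r^2)$.

Finally, $V(w)^2\le2\sum_p\sum_{I\in\mathcal I_p}W_{p,I}^2$, where $W_{p,I}$ is the part of $W_p$ that comes from $I$. If $I$ contains $n_I$ points of subsample $p$, then
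\[
W_{p,I}^2\le\frac{n_I(n_I-1)^2\sum_{X_i\in I}\bar f_p(X_i)^2}{\{2n_p(n_p-1)P(I)\}^2}.
\]
Given $X_i\in I$, the variable $n_I-1$ is binomial with mean at most two, so $n_I(n_I-1)^2$ has conditional mean at most $Cn_pP(I)$. By (\ref{theta}) and (\ref{L2}),
\[
EV(w)^2\le C\sum_p\frac{E\|f_p\|_2^2}{n_p^2q_p}\le Cr^2\sum_p3^{-p}p^{4+a}\le Cr^2 .
\]
Lemma \ref{lem1} gives the upper bound.

\emph{Lower bound.} Define $g$, $x^*$, the $\zeta_J$ and the response laws as in the proof of Theorem \ref{thm1}(b), with the present $r$. Let $K=\lceil r^{b-a/2}\rceil$ and $q=c_*r^{a/2}$. Choose $y_1,\ldots,y_K\in\ell^2$ so that these points and $0$ are at mutual $\rho_m$-distance $\sqrt r$. Put mass $q$ at each $(y_J,0)$, with $m=\sqrt{g(1+s)}\,\zeta_J$ and $v=1-sg$. Put the remaining mass at $x^*$, with $m=0$ and $v=1$. Since $c_*r^b\le Kq\le2c_*r^b$, these models satisfy (\ref{lip})--(\ref{unif}) for small $\eta$.

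Given the covariates, the atoms are independent. At an atom observed once, the first two moments of the response, and hence its law, are free of $s$. At an atom observed $k\ge2$ times, the second part of the proof of Lemma \ref{lem3} gives the bound $C_0^kg^2$. As in (\ref{wit}), $\Hel^2\le Cg^2n^2Kq^2\le C\eta^2$, which is (\ref{goal}). $\Box$

\medskip
It remains to justify the last claim of Remark 3. In the proof of Theorem \ref{thm1}(b), replace the second components $-h,0,h,\ldots,Kh$ by the vertices of a regular simplex of side $h$ in $\ell^2$. The proof is unaffected. In the models that lie in $\mathcal P$, every vertex has mass at least $c_*r^{a/2}$, because $a/2>b$, and every $\rho_v$-ball of radius $r$ around a vertex has full mass. So (\ref{unif}) holds for all $\gamma\ge a/2$.

\end{document}
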